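# Lower Bounds and Optimal Rates for Positively Inclusive Polygonal Motion Prediction of Dual-Headway Unicycle Pose Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback motion prediction is most useful for safety verification when it is explicit, tight, and positively inclusive, meaning that it shrinks as the robot moves. For dual-headway unicycle pose control, İşleyen, Kadu, van de Molengraft and Arslan gave an explicit, positively inclusive quadrilateral. In this paper, we determine how far it can be improved by convex polygons with $m$ vertices, for forward motion and a range of gains that includes theirs. We measure accuracy by the relative excess area over the convex hull of the future path, and we formalize "explicit" as *tame*, that is, definable in $\mathbb R_{\mathrm{an,exp}}$. The best worst-case excess of a tame, positively inclusive prediction is $\Theta(1/m)$. It becomes $\Theta(1/m^2)$ if either requirement is dropped. A scalar recursion gives the best limiting excess at the goal, to within one vertex in general and exactly when both coefficients equal $1/3$. In that case, no tame, positively inclusive quadrilateral has less than $63/64$ of the area of the dual-headway quadrilateral in the limit. For analytic scale-invariant pose controllers near an exponentially stable alignment, we show that the $1/m$ barrier occurs exactly when the alignment dynamics have real eigenvalues. Finally, if the two coefficients are equal and below $1/3$, then from an open set of poses no forward motion of bounded curvature approaches the goal pose while the dual-headway quadrilateral shrinks.

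## I. Introduction

A mobile robot that docks, parks or changes lanes among obstacles needs to know in advance which region its feedback controller will use. A feedback motion prediction provides such a region as a function of the current pose [1]–[4]. Convex polygons with few vertices are attractive because they are cheap to test against obstacles. Positive inclusion is attractive because a motion that passes the test once then passes it at all later times.

Dual-headway pose control [1] offers both. The robot follows a headway point, which follows a tailway point, which slides into the goal. The convex hull of these four points shrinks over time. It is natural to ask whether four better points exist, how much is gained by using more points, and what is gained by changing the controller.

In this paper, we answer these questions with lower bounds and matching constructions. The main observation is that, after the two axes are rescaled, a dual-headway path approaches the goal like the curve $b=a^p$. A prediction given by a finite formula must settle to a limit shape in these coordinates. Positive inclusion makes this shape invariant under the scalings that preserve the curve. Each vertex of an invariant polygon then inherits the error of the preceding vertex, so the errors of the edges accumulate.

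### A. Motivation and Related Literature

*1) Feedback Motion Prediction:* Explicit predictions are available for unicycle position control [2], [3], higher-order robots [4], and unicycle pose control [1]. These works construct particular sets and assess them by inclusion relations or simulations. For example, [2] uses forward simulation as its baseline. We are not aware of an earlier lower bound on the accuracy of positively inclusive predictions in terms of their number of vertices. The classical alternatives to [1] are pose controllers in polar coordinates [5], [6], for which bounded curvature can be obtained from conditions on the linearized closed loop [7]. Our curvature bound instead follows from positive inclusion and does not depend on the control law.

*2) Polygonal Approximation and Invariant Sets:* The best polygonal approximations of a smooth convex body have error of order $1/m^2$ [8]. Enclosing a trajectory by inflated chords is standard in reachability analysis [9], and our upper bounds build on this idea. The two rates we find parallel those of Bézier control polygons, which converge linearly under degree elevation and quadratically under subdivision [10]. That result concerns two specific schemes, whereas our lower bound covers all tame predictions. Invariant polytopes are surveyed in [11]. Using o-minimality to constrain a whole class of safety certificates is an idea we take from the work of Almagor, Kelmendi, Ouaknine and Worrell [12]. They characterize the o-minimal invariants of linear systems in order to decide whether a certificate exists. Here we quantify the accuracy of certificates of a given size.

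### B. Contributions and Organization of the Paper

Our contributions are as follows.

- For forward dual-headway control with gains satisfying (3) below, we find the least limiting excess area of tame, positively inclusive $m$-gon predictions. It is $(4p/(p+1)^2+o(1))/m$, where $p$ is an explicit function of the gains. For $p\ge2$ we find it exactly for every $m$ (Proposition 1).
- For the same gains, we attain the order $1/m$ uniformly over the forward domain. Without tameness, or without positive inclusion, the optimal order is $1/m^2$ (Proposition 2).
- For analytic scale-invariant controllers near an exponentially stable alignment, we show that the barrier holds if the alignment is nonoscillatory and disappears if it is oscillatory (Proposition 3).
- We find the gain threshold below which a shrinking dual-headway quadrilateral forces unbounded curvature on every forward approach from an open set of poses (Proposition 4).

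Section II fixes the setting. Section III presents the accuracy bounds, and Section IV considers other controllers. Section V evaluates the bounds for the gains simulated in [1], and Section VI concludes. Proofs are in the appendix.

## II. Dual-Headway Control and Polygonal Motion Prediction

### A. Kinematic Unicycle under Dual-Headway Control

A pose $z=(x,\theta)$ consists of a position $x=(x_1,y)\in\mathbb R^2$ and a heading $\theta$. Put $\mathbf e=(\cos\theta,\sin\theta)$ and $\mathbf e^\perp=(-\sin\theta,\cos\theta)$. The unicycle obeys $\dot x=v\mathbf e$ and $\dot\theta=\omega$.

We place the goal at the origin with heading $\mathbf e^*=(1,0)$ and write $r=\|x\|$. The headway point, the tailway point and their difference are

$$x_{\rm h}=x+\kappa_{\rm h}r\,\mathbf e,\qquad x_{\rm t}=-\kappa_{\rm t}r\,\mathbf e^*,\qquad u=x_{\rm t}-x_{\rm h}.\tag{1}$$

We denote the second coordinate of $x_{\rm h}$ by $y_{\rm h}$. After time is scaled so that the reference gain is one, the controller of [1] is

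$$v=\frac{u^{\mathsf T}\mathbf e}{1-\kappa_{\rm h}c},\qquad \omega=\frac{u^{\mathsf T}\mathbf e^\perp}{\kappa_{\rm h}r},\qquad c=-\frac{x^{\mathsf T}\mathbf e}{r},\tag{2}$$

and it yields $\dot x_{\rm h}=u$. In Sections II and III we assume

$$0<\kappa_{\rm t}\le\kappa_{\rm h}<1,\qquad \kappa_{\rm t}<(1-\kappa_{\rm h})^2.\tag{3}$$

This range contains the gains $\kappa_{\rm t}\le\kappa_{\rm h}$, $2\kappa_{\rm h}+\kappa_{\rm t}<1$ used in [1, Props. 4–6]. It also contains the choice $\kappa_{\rm h}=\kappa_{\rm t}=1/3$ simulated there. The *approach exponent* is

$$p=\frac{1-\kappa_{\rm h}}{1-\kappa_{\rm h}-\kappa_{\rm t}},\tag{4}$$

and (3) gives $1<p<1/\kappa_{\rm h}$.

A pose is *axial* if $y=\sin\theta=0$. From such a pose the path is a line segment, so we exclude these poses and work on the forward domain

$$\mathcal D=\{z:\ r>0,\ u^{\mathsf T}\mathbf e\ge0,\ z\text{ is not axial}\}.$$

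Up to a null set, this is the forward domain of [1]. Backward control reduces to forward control by reversing both headings.

### B. Polygonal Motion Predictions

Let $H(z)$ be the closed convex hull of the future path from $z$. This is the smallest possible closed convex prediction. An *$m$-gon prediction* assigns to each $z\in\mathcal D$ a convex polygon $P(z)\supseteq H(z)$ with at most $m$ vertices. With $|\cdot|$ denoting area, its *excess* is

$$\varepsilon_P(z)=\frac{|P(z)|}{|H(z)|}-1.$$

The prediction is *positively inclusive* if $P(z(t'))\subseteq P(z(t))$ for all $t'\ge t$ along every trajectory. The prediction of [1] is

$$P_{\rm dh}(z)=\operatorname{conv}(x,x_{\rm h},x_{\rm t},0).$$

A set or function is *tame* if it is definable in $\mathbb R_{\mathrm{an,exp}}$. This means that it is described by a finite first-order formula built from real constants, arithmetic, inequalities, the exponential function, and analytic functions restricted to compact boxes. A prediction is tame if $\{(z,q):q\in P(z)\}$ is tame.

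This is a generous reading of "explicit". It allows roots, logarithms, trigonometric functions of the heading, finitely many case distinctions, finite-dimensional optimization with tame data, and any fixed number of integration steps. It requires neither continuity nor symmetry. It excludes the floor function on an unbounded range. We use the following fact.

**(T)** Every tame function $[t_0,\infty)\to\mathbb R$ is eventually monotone.

This follows from the o-minimality of $\mathbb R_{\mathrm{an,exp}}$ [13] and the monotonicity theorem [14, Ch. 3].

### C. Approach to the Goal

We call a trajectory a *tame approach with exponent $p>1$* if $t\mapsto z(t)$ is tame on some interval $[t_0,\infty)$ and

$$x_1(t)\sim C_1e^{-\nu t},\qquad y(t)\sim C_2e^{-p\nu t}\qquad(t\to\infty)\tag{5}$$

for some $\nu>0$ and $C_1,C_2\ne0$.

**Lemma 1** (Power-Law Approach). *Under (2) and (3), the domain $\mathcal D$ is positively invariant, $r$ decreases to zero, and $P_{\rm dh}$ is positively inclusive. Every trajectory in $\mathcal D$ with $y_{\rm h}(0)\ne0$ is a tame approach with the exponent (4), and its curvature satisfies $\omega/v=O(r^{p-2})$ as $t\to\infty$.*

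*Proof.* See Appendix I-A.

The first sentence of the lemma is due to [1] for the gains considered there.

## III. Accuracy Limits of Polygonal Motion Prediction

### A. Optimal Accuracy at the Goal

If the axes are rescaled so that the current position is $(1,1)$, then along a tame approach $H(z)$ converges to

$$H_p=\{(a,b):0\le a\le1,\ a^p\le b\le a\},\qquad |H_p|=\tfrac12-\tfrac1{p+1}.$$

Call a set $Q$ *$p$-invariant* if $\operatorname{diag}(\rho,\rho^p)Q\subseteq Q$ for all $0<\rho\le1$. Define

$$\gamma=\frac{4p}{(p+1)^2},\qquad E_3=\frac1p,\qquad E_{m+1}=E_m-\frac{E_m^2}{\gamma(1+E_m)}.\tag{6}$$

Since $E/(1+E)\le1/(p+1)<\gamma$ for $0<E\le1/p$, the sequence $E_m$ is positive and decreasing. Moreover,

$$\frac1{E_{m+1}}-\frac1{E_m}=\frac1{\gamma-(1-\gamma)E_m}.\tag{7}$$

Hence $E_m\to0$ and $mE_m\to\gamma$.

**Lemma 2** (Smallest Invariant Polygons). *Let $p>1$ and $m\ge3$. Every $p$-invariant convex polygon $Q\supseteq H_p$ with at most $m$ vertices satisfies $|Q|\ge(1+E_{m+1})|H_p|$. If $p\ge2$, it satisfies $|Q|\ge(1+E_m)|H_p|$. For every $p>1$, some such polygon has area $(1+E_m)|H_p|$.*

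*Proof.* See Appendix I-B.

Tameness transfers this static bound to the closed loop.

**Proposition 1** (Optimal Limiting Excess). *Assume (3) and let $m\ge3$. The following statements hold along every trajectory in $\mathcal D$ with $y_{\rm h}(0)\ne0$.*

1. *Every tame, positively inclusive $m$-gon prediction satisfies*
$$\liminf_{t\to\infty}\varepsilon_P(z(t))\ \ge\ \begin{cases}E_m,&p\ge2,\\ E_{m+1},&1<p<2.\end{cases}$$
2. *For each $\delta>0$, there is a semialgebraic, positively inclusive $m$-gon prediction, the same for all these trajectories, with $\lim_{t\to\infty}\varepsilon_P(z(t))\le E_m+\delta$.*
3. *Every $m$-gon prediction satisfies $\liminf_{t\to\infty}\varepsilon_P(z(t))\ge c_p/m^2$, where $c_p>0$ depends only on $p$.*

*Proof.* See Appendix I-C.

### B. Optimal Accuracy over the Forward Domain

We now match the orders of both lower bounds uniformly on $\mathcal D$. We use the clock $\tau(z)=-\log\|u\|$, whose rate lies in $[1/p,2]$ by (10) in the appendix. Let $\Phi_sz$ be the pose reached from $z$ when the clock has advanced by $s$, and let $\xi(s)$ be its position. Define the box

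$$B(z)=[-r,r]\times[-Y,Y],\qquad Y=\max(|y|,|y_{\rm h}|).$$

**Lemma 3** (Shrinking Boxes). *Under (3), there are a constant $K\ge1$ and an integer $L\ge1$ such that, for all $z\in\mathcal D$ and $s\ge0$:*

- **(B1)** $x\in B(z)$ *and* $B(\Phi_sz)\subseteq4^{-\lfloor s/L\rfloor}B(z)$;
- **(B2)** $\xi''(s)\in K\,B(\Phi_sz)$;
- **(B3)** $|B(z)|\le K|H(z)|$.

*Proof.* See Appendix I-D.

Fix an integer $\ell\ge0$ and put $\eta=K4^{-\ell}$. For $j=0,\dots,L(\ell+1)-1$, split $[j,j+1]$ into $2^{\ell-\lfloor j/L\rfloor}$ equal cells. This gives a grid $0=s_0<\dots<s_n=L(\ell+1)$ with $n=L(2^{\ell+1}-1)$.

Our first two predictions sample the path at these look-ahead times. With $B=B(z)$, they are

$$\begin{aligned}
P_{\rm chord}(z)&=\operatorname{conv}\big(\xi(s_0),\dots,\xi(s_n),0\big)+\eta B,\\
P_{\rm slide}(z)&=\operatorname{conv}\Big((n+1)\eta B\ \cup\ \bigcup_{i=0}^n\big(\xi(s_i)+i\eta B\big)\Big).
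\end{aligned}\tag{8}$$

The margins of $P_{\rm slide}$ grow along the path so that each sample can slide toward the next one without leaving the polygon.

The third prediction keeps its samples fixed in the plane. Let $f$ be the fractional part of $\tau(z)$. Let $I_i=[s_i-f,s_{i+1}-f]\cap[0,\infty)$, omitting empty intervals, and set

$$\begin{aligned}
S([a,b])&=\operatorname{conv}(\xi(a),\xi(b))+K(b-a)^2B(\Phi_az),\\
W&=(1+K)B(\Phi_{s_n-f}z),\\
P_{\rm anchor}(z)&=\operatorname{conv}\Big(W\cup\bigcup_iS(I_i)\Big).
\end{aligned}\tag{9}$$

The fractional part $f$ is the only ingredient of (9) that is not tame.

**Proposition 2** (Optimal Worst-Case Rates). *Fix gains satisfying (3). As $m\to\infty$, the infimum of $\sup_{z\in\mathcal D}\varepsilon_P(z)$ over each class of $m$-gon predictions has the following order.*

| Class of predictions | Optimal order | Attained by |
|---|---|---|
| Tame and positively inclusive | $\Theta(1/m)$ | $P_{\rm slide}$ |
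| Positively inclusive | $\Theta(1/m^2)$ | $P_{\rm anchor}$ |
| Tame | $\Theta(1/m^2)$ | $P_{\rm chord}$ |
| Unrestricted | $\Theta(1/m^2)$ | $P_{\rm chord}$ |

*Proof.* See Appendix I-E.

## IV. Influence of the Choice of Controller

### A. Oscillatory and Nonoscillatory Pose Control

Write $x=-r(\cos\phi,\sin\phi)$ and $\chi=(\phi,\theta)$. Consider any scale-invariant controller $v=rV(\chi)$, $\omega=\Omega(\chi)$, where $V$ and $\Omega$ are analytic near $\chi=0$, with $V(0)>0$ and $\Omega(0)=0$. The closed loop is

$$\dot r=-rV\cos(\phi-\theta),\qquad\dot\phi=V\sin(\phi-\theta),\qquad\dot\theta=\Omega.$$

Suppose that the Jacobian $\mathbf J$ of the $\chi$-dynamics at $0$ is Hurwitz, and let $\|\cdot\|_*$ be a quadratic Lyapunov norm for $\mathbf J$. We define predictions as before, on the domain $\{r>0,\ 0<\|\chi\|_*\le\delta\}$.

**Proposition 3** (Damping Dichotomy). *For such a controller and every sufficiently small $\delta>0$, the optimal worst-case excess of tame, positively inclusive $m$-gon predictions on this domain is $\Theta(1/m)$ if the eigenvalues of $\mathbf J$ are real, and $O(1/m^2)$ otherwise.*

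*Proof.* See Appendix I-F.

An oscillating robot can thus be predicted more accurately, because the phase of its oscillation is a tame substitute for the fractional part in (9). For example, consider the polar-coordinate law $v=r$, $\omega=k_1(\phi-\theta)+k_2\phi$ with $k_1>1$ and $k_2>0$ (cf. [6]). It is subject to the $1/m$ barrier exactly when $(k_1-1)^2\ge4k_2$.

### B. Curvature under a Shrinking Dual-Headway Quadrilateral

Alternatively, one may keep $P_{\rm dh}$ and look for a smoother controller. The next result applies to arbitrary inputs.

**Proposition 4** (Unavoidable Turning). *Let $\kappa_{\rm h},\kappa_{\rm t}>0$ with $\kappa_{\rm h}+\kappa_{\rm t}<1$, and let $p$ be given by (4). Consider a unicycle motion on $[0,T)$, $T\le\infty$, with locally integrable inputs, $v\ge0$ and $x\ne0$, that converges to the goal pose as $t\to T$. Suppose that $y(0)y_{\rm h}(0)>0$ and that $P_{\rm dh}(z(t'))\subseteq P_{\rm dh}(z(t))$ whenever $t'\ge t$. Then there is $c_0>0$ such that, for all $t$ close to $T$,*

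$$\int_t^T|\omega|\ \ge\ c_0\Big(\int_t^Tv\Big)^{p-1}.$$

*In particular, if $\kappa_{\rm h}+2\kappa_{\rm t}<1$, which means $p<2$, the motion satisfies no curvature bound $|\omega|\le Cv$.*

*Proof.* See Appendix I-G.

The threshold is sharp within (3): by Lemma 1, dual-headway control itself has bounded curvature near the goal when $p\ge2$. The conditions $\kappa_{\rm t}\le\kappa_{\rm h}$ and $2\kappa_{\rm h}+\kappa_{\rm t}<1$ of [1] imply $p<2$. For equal coefficients, the value $1/3$ simulated there is the smallest one compatible with bounded curvature.

## V. Numerical Example

Take $\kappa_{\rm h}=\kappa_{\rm t}=1/3$, so that $p=2$ and $|H_2|=1/6$. The recursion (6) gives

$$E_3=\tfrac12,\qquad E_4=\tfrac5{16},\qquad E_5=\tfrac{205}{896},\qquad E_m\sim\tfrac{8}{9m}.$$

Appendix I-A shows that $y_{\rm h}/y\to1-p\kappa_{\rm h}$. Hence the rescaled $P_{\rm dh}$ converges to the quadrilateral with vertices $(1,1)$, $(\frac23,\frac13)$, $(\frac13,0)$, $(0,0)$, of area $2/9$. The optimal quadrilateral of Lemma 2 has vertices $(1,1)$, $(\frac34,\frac12)$, $(\frac38,0)$, $(0,0)$ and area $7/32$. The ratio of these areas is $63/64$. So the limiting area of the prediction in [1] can be reduced, but by less than $1.6\%$ among tame, positively inclusive quadrilaterals.

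Additional vertices help slowly. The increments in (7) are at most $6/5$, so $1/E_m\le2+\frac65(m-3)$. A tame, positively inclusive prediction therefore needs at least $85$ vertices for a limiting excess of $1\%$. In contrast, the chord of $H_2$ and the tangents at $a=0,\frac18,\dots,1$ bound a polygon with $10$ vertices and excess $1/128$.

## VI. Conclusions

For forward dual-headway control with gains in (3), tameness and positive inclusion each preserve second-order accuracy, but together they permit only first-order accuracy. At the gains simulated in [1], the dual-headway quadrilateral is nearly optimal in its class in the limit at the goal. Second-order accuracy can be recovered by anchoring the samples in the plane or, near alignment, by using an oscillatory controller.

The lower bounds concern relative area, and guarantees that hold all the way to the goal. They do not apply if one stops at a fixed tolerance in a bounded workspace, since $P_{\rm anchor}$ is tame on any bounded range of the clock. The predictions (8) and (9) require the flow over a bounded horizon, and we have not optimized their constants. The one-vertex gap in Proposition 1 for $p<2$ and the leading constants in Proposition 2 remain open.

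## Appendix I. Proofs

We use the Poincaré–Dulac theorem [15, Sec. 5]: near an equilibrium with Hurwitz linearization, an analytic vector field is analytically conjugate to a polynomial field whose nonlinear terms are all resonant. It has two consequences.

**(P1)** If all eigenvalues are real, then every trajectory converging to the equilibrium is tame for large $t$. Indeed, a resonant nonlinear term in the equation of one coordinate involves only coordinates with strictly slower eigenvalues. The normal form is therefore triangular, and its solutions are finite linear combinations of functions $t^je^{-\mu t}$.

**(P2)** A planar field with nonreal eigenvalues $\lambda,\bar\lambda$ has no resonances. It therefore has a real-analytic local coordinate $\zeta\in\mathbb C$ with $\dot\zeta=\lambda\zeta$.

### A. Proof of Lemma 1

Write $u=Rr(\cos\psi,\sin\psi)$ with $R>0$. By (1),

$$-x/r=R(\cos\psi,\sin\psi)+\kappa_{\rm h}\mathbf e+\kappa_{\rm t}\mathbf e^*.$$

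The left side is a unit vector and $\kappa_{\rm h}+\kappa_{\rm t}<1$. So $R$ is the unique positive root of a quadratic with negative constant term. Hence $R$, $x/r$ and $c$ are analytic functions of $(\psi,\theta)$, and $|R-1|\le\kappa_{\rm h}+\kappa_{\rm t}$.

From $\dot r=-cv$ and $\dot u=-u+\kappa_{\rm t}cv\,\mathbf e^*$ we obtain

$$\tfrac{d}{dt}\|u\|=(A\cos\psi-1)\|u\|,\qquad\dot\psi=-A\sin\psi,\qquad\dot\theta=\frac R{\kappa_{\rm h}}\sin(\psi-\theta),\tag{10}$$

where

$$A=\frac{\kappa_{\rm t}c\cos(\psi-\theta)}{1-\kappa_{\rm h}c},\qquad |A|\le\frac{\kappa_{\rm t}}{1-\kappa_{\rm h}}=1-\frac1p.$$

Thus solutions exist for all time, and for a constant $C$ depending only on the gains,

$$r(t)\le Ce^{-(t-t_0)/p}\,r(t_0)\qquad(t\ge t_0).\tag{11}$$

*Invariance.* On the boundary of $\{\cos(\psi-\theta)\ge0\}$ we have $\dot\psi=0$, while $\theta$ moves strictly toward $\psi$. So this set is positively invariant. Axial poses form an invariant set in both time directions, so $\mathcal D$ is positively invariant too.

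On $\mathcal D$, the assumption $\kappa_{\rm t}\le\kappa_{\rm h}$ gives

$$c=R\cos(\psi-\theta)+\kappa_{\rm h}+\kappa_{\rm t}\cos\theta\ \ge\ R\cos(\psi-\theta)\ \ge\ 0.$$

Hence $A\ge0$ and $\dot r\le0$. With $\sigma=v/(\kappa_{\rm h}r)\ge0$, we have

$$\dot x=\sigma(x_{\rm h}-x),\qquad\dot x_{\rm h}=x_{\rm t}-x_{\rm h},\qquad\dot x_{\rm t}=(-\dot r/r)(0-x_{\rm t}).\tag{12}$$

As a linear system for the four points $x,x_{\rm h},x_{\rm t},0$, this has nonnegative off-diagonal coefficients and zero row sums. Its transition matrices are therefore stochastic, which proves that $P_{\rm dh}$ is positively inclusive.

*Alignment.* Let $y_{\rm h}(0)\ne0$. Since $y_{\rm h}=-\|u\|\sin\psi$, we may take $0<|\psi(0)|<\pi$. Then $|\psi|$ is nonincreasing, and $\psi$ has a limit $\psi_\infty\in(-\pi,\pi)$.

Choose the lift of $\theta$ with $|\psi-\theta|\le\pi/2$. Then $\dot\theta=k(t)(\psi-\theta)$ with $k(t)$ bounded below by a positive constant, so $\theta\to\psi_\infty$. Consequently $A$ has a positive limit, and (10) forces $\psi_\infty=0$.

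At $\psi=\theta=0$ we have $x/r=-\mathbf e^*$, $R=1-\kappa_{\rm h}-\kappa_{\rm t}$, $v/r=1/p$ and $A=1-1/p$. The linearized $(\psi,\theta)$-dynamics are triangular, with decay rates

$$1-\frac1p\ <\ \frac1{p\kappa_{\rm h}}-\frac1p.$$

Hence $(\psi,\theta)=O(e^{-(1-1/p)t})$. Integrating the first equation of (10) shows that $re^{t/p}$ has a positive limit. This proves the first part of (5) with $\nu=1/p$. It also gives $\omega=O(r^{p-1})$, and so $\omega/v=O(r^{p-2})$.

By (12), $y_{\rm h}(t)=y_{\rm h}(0)e^{-t}$, and $w=y/y_{\rm h}$ satisfies

$$\dot w=\sigma-(\sigma-1)w.\tag{13}$$

Since $\sigma\to1/(p\kappa_{\rm h})>1$, we get $w\to w_*:=1/(1-p\kappa_{\rm h})$. This proves the second part of (5).

Finally, (10) is an analytic system near the origin of the variables $(\|u\|,\psi,\theta)$, with three negative eigenvalues. The trajectory is therefore tame for large $t$ by (P1). ∎

### B. Proof of Lemma 2

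Define $J_0=0$ and

$$J_{k+1}=\max_{0\le d\le1/p}\Big\{\tfrac12d(2-pd)+(1-d)(1-pd)J_k\Big\}.\tag{14}$$

For $0\le J_k<1/(p+1)$, the maximizer and the maximum are

$$d_k=\frac{1-(p+1)J_k}{p(1-2J_k)}\in\Big(0,\frac1p\Big],\qquad J_{k+1}=J_k+\frac{(1-(p+1)J_k)^2}{2p(1-2J_k)}.$$

If $\frac12-J_k=(1+E)|H_p|$, then $1-(p+1)J_k=E(p-1)/2$ and $1-2J_k=(1+E)(p-1)/(p+1)$. This substitution turns the last recursion into (6). Since $J_1=1/(2p)$ corresponds to $E=1/p$, induction gives

$$\tfrac12-J_{m-2}=(1+E_m)|H_p|\qquad(m\ge3).\tag{15}$$

Positivity of $E_m$ keeps $J_k<1/(p+1)$ throughout the induction.

*Lower bound.* Let $g$ describe the lower boundary of $Q$ over $[0,1]$. It is continuous and piecewise affine, with $g(a)\le a^p$. Since $Q$ contains the diagonal from $(0,0)$ to $(1,1)$,

$$|Q|\ge\tfrac12-\int_0^1g.$$

Invariance gives $g(\rho a)\le\rho^pg(a)$. So $g(a)/a^p$ is nondecreasing, and the left derivative satisfies $ag'(a)\ge pg(a)$.

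If $g(1)\le0$, then $g\le0$, so $|Q|\ge1/2$ and we are done. Otherwise there is $a_0<1$ with $g\le0$ on $[0,a_0]$, $g(a_0)=0$, and $g>0$ on $(a_0,1]$. Let $a_0<a_1<\dots<a_k=1$ delimit the maximal affine pieces of $g$ on $[a_0,1]$.

Say that $a_j$ *has rank $i$* if $\int_0^{a_j}g\le J_i\,a_j\,g(a_j)$. The point $a_0$ has rank $0$. We claim that if $a_{j-1}$ has rank $i$, then $a_j$ has rank $i+1$.

Rescale the axes so that $a_j=g(a_j)=1$, and put $d=1-a_{j-1}$. The last slope is at least $p$, so $b=g(a_{j-1})$ satisfies $0\le b\le1-pd$. By (14),

$$\int_0^1g\le\tfrac12d(1+b)+J_i(1-d)b\le J_{i+1}.$$

This proves the claim. In the original coordinates, it follows that $\int_0^1g\le J_k$. At least one edge of $Q$ lies on its upper boundary, so $k\le m-1$. With (15), this is the first bound.

Now let $p\ge2$. If $k\le m-2$, the second bound follows at once. If $k=m-1$, the $k$ pieces use all lower edges of $Q$, so $g$ is affine on the whole of $[0,a_1]$. Its slope there is at least $2g(a_1)/a_1$, which gives $\int_0^{a_1}g\le0$. Thus $a_1$ has rank $0$, and $\int_0^1g\le J_{m-2}$.

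*Construction.* Let $g_0=0$ and

$$g_{k+1}(a)=\begin{cases}(1-pd_k)\,g_k\big(a/(1-d_k)\big),&0\le a\le1-d_k,\\ 1-p(1-a),&1-d_k\le a\le1.\end{cases}$$

By induction, each $g_k$ with $k\ge1$ is continuous and has one zero piece followed by $k$ increasing pieces. It satisfies $g_k(1)=1$, $ag_k'\ge pg_k$ and $\int_0^1g_k=J_k$. It is convex because the slope to the left of each new breakpoint is at most $p(1-pd_k)/(1-d_k)\le p$.

Hence $\{(a,b):0\le a\le1,\ g_{m-2}(a)\le b\le a\}$ is a $p$-invariant convex $m$-gon containing $H_p$. Its area is given by (15). ∎

### C. Proof of Proposition 1

The proofs of parts 1 and 3 apply to any tame approach with exponent $p$. For large $t$, put

$$N(t)=\operatorname{diag}(x_1(t),y(t))^{-1},\qquad Q(t)=N(t)P(z(t)).$$

By (5), $N(t)x(t+s)\to(e^{-\nu s},e^{-p\nu s})$ uniformly in $s\ge0$. So $N(t)H(z(t))\to H_p$ in the Hausdorff metric. The map $N(t)$ preserves ratios of areas.

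We may assume that the lower limit of the excess is finite and is attained along a sequence $t_k\to\infty$. For large $k$, the convex sets $Q(t_k)$ contain a fixed disc and have bounded area, so they are uniformly bounded. After passing to a subsequence, their vertices converge. The limit is a convex polygon $Q\supseteq H_p$ with at most $m$ vertices, and

$$\liminf_{t\to\infty}\varepsilon_P(z(t))=|Q|/|H_p|-1.$$

*Part 1.* In each fixed direction, the support function of $Q(t)$ is a tame function of $t$. By (T) it is eventually monotone, so it converges to its limit along $t_k$. Hence the support functions of $Q(t)$ converge to that of $Q$ as $t\to\infty$, that is, $Q(t)\to Q$.

For fixed $s\ge0$, positive inclusion gives

$$N(t)N(t+s)^{-1}Q(t+s)\subseteq Q(t).$$

Letting $t\to\infty$ yields $\operatorname{diag}(e^{-\nu s},e^{-p\nu s})Q\subseteq Q$. So $Q$ is $p$-invariant, and Lemma 2 applies.

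*Part 3.* Let $g$ be the lower boundary of $Q$, and let $c_1>0$ be the minimum of $(a^p)''$ on $[\frac12,1]$. Consider a subinterval of length $d$ on which $g$ is affine. Expanding the nonnegative function $a^p-g$ about the midpoint gives $\int(a^p-g)\ge c_1d^3/24$. At most $m$ such intervals partition $[\frac12,1]$, so $|Q|-|H_p|\ge c_1/(192m^2)$.

*Part 2.* Take $q>p$, and let $Q$ now be the polygon constructed in Lemma 2 for the exponent $q$. Choose an interior point $(a,b)$ of $Q$. Define

$$M(z)=\operatorname{diag}\big(-r/a,\ w_*y_{\rm h}/b\big),$$

$$U=\{z:\ |\psi|\le\delta_1,\ |\theta|\le\delta_1,\ y_{\rm h}\ne0,\ |w-w_*|\le\delta_2\}.$$

Choose first $\delta_2$ and then $\delta_1$ so small that $U\subseteq\mathcal D$ and the following hold on $U$:

- $M(z)^{-1}x=(-ax_1/r,\ bw/w_*)$ lies in $Q$;
- $\sigma>1$ and $|\sigma/(\sigma-1)-w_*|<\delta_2$;
- $1/q\le-\dot r/r\le1$.

By (10) and (13), $U$ is positively invariant. By Appendix I-A, every trajectory in $\mathcal D$ with $y_{\rm h}(0)\ne0$ enters $U$.

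On $U$, set $P(z)=M(z)Q$. After time $s$, the matrix $M$ has been multiplied by $\operatorname{diag}(\rho,e^{-s})$, where $\rho^q\le e^{-s}\le\rho\le1$. This factor is a convex combination of $\operatorname{diag}(\rho,\rho^q)$ and $\operatorname{diag}(\rho,\rho)$. Both map the convex set $Q$ into itself, so $P$ shrinks along trajectories in $U$.

Outside $U$, set $P(z)=r\Delta$, where $\Delta$ is a fixed triangle containing the unit disc and all sets $M(z)Q/r$ with $z\in U$. Since $r$ is nonincreasing, $P$ is positively inclusive on all of $\mathcal D$. It always contains $x$, so it contains $H(z)$. It is semialgebraic in $(x,\mathbf e)$.

Finally, $N(t)P(z(t))\to\operatorname{diag}(1/a,1/b)Q$. The area of this limit tends to $(1+E_m)|H_p|$ as $(a,b)\to(1,1)$ and $q\to p$. ∎

### D. Proof of Lemma 3

**(B1).** By (12), $\dot y_{\rm h}=-y_{\rm h}$ and $\dot y=\sigma(y_{\rm h}-y)$. So $y(t)$ is a convex combination of $y(t_0)$ and values of $y_{\rm h}$ on $[t_0,t]$. In particular, $Y$ is nonincreasing.

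The weight of $y(t_0)$ is $\exp(-\int_{t_0}^t\sigma)$. Since $\sigma\ge-\dot r/r$, this weight is at most $r(t)/r(t_0)$. Taking $t_0=t/2$ and using (11) gives

$$Y(t)\le\big(Ce^{-t/(2p)}+e^{-t/2}\big)Y(0).$$

The clock rate is at most $2$. So both $r$ and $Y$ shrink by a factor of $4$ within a fixed integer clock time $L$, and iteration gives (B1).

For the remaining claims, scale invariance lets us work on the compact torus of poses with $r=1$. There $Y$ is comparable to $|y|+|\sin\theta|$, and hence to the distance from the four axial poses.

**(B2).** It suffices to take $s=0$. The vector $\xi''(0)$ is a smooth function on the torus. Its second coordinate vanishes at the axial poses, because the motion from them stays on the axis. Its coordinates are therefore $O(1)$ and $O(Y)$.

**(B3).** Write $\times$ for the planar cross product. Let $F_t(z)=x(0)\times x(t)$ and $F=\max_{0\le t\le1}|F_t|$. Since $H(z)$ contains $0$, $x(0)$ and $x(t)$, we have $|H(z)|\ge F(z)/2$. It remains to bound $F$ below by a positive multiple of $Y$. We use the following consequence of (1) and (2):

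$$\kappa_{\rm h}r\omega=x\times\mathbf e+\kappa_{\rm t}r\sin\theta.\tag{16}$$

Suppose that $F(z)=0$. The speed is analytic in time and not identically zero, so $\mathbf e$ stays parallel to $x(0)$ for $0\le t\le1$. Thus $x\times\mathbf e=\omega=0$ at $z$, and (16) shows that $z$ is axial.

At an axial pose $z_0$, every $F_t$ vanishes, $v\ne0$, and $x^{\mathsf T}\mathbf e=\pm1$. At every pose,

$$\partial_tF_t|_{t=0}=v\,(x\times\mathbf e),\qquad\partial_t^2F_t|_{t=0}=\dot v\,(x\times\mathbf e)+v\omega\,x^{\mathsf T}\mathbf e.\tag{17}$$

Consider a tangent vector to the torus at $z_0$ that is annihilated by $\mathrm dF_t$ for all $t\in[0,1]$. By (17), it is annihilated by $\mathrm d(x\times\mathbf e)$ and $\mathrm d\omega$. By (16), it is then annihilated by $\mathrm d\theta$, and hence by $\mathrm dy$. So it is zero.

Therefore $\max_t|\mathrm dF_t(\cdot)|$ is a norm on the tangent space. By Taylor's formula, $F$ is at least a positive multiple of the distance to $z_0$ near $z_0$. Away from the axial poses, $F$ is bounded below by compactness. ∎

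### E. Proof of Proposition 2

The lower bounds follow from Proposition 1 and $mE_m\to\gamma$. We prove the upper bounds from (B1)–(B3).

Since $H\subseteq B$, we have $|H+\epsilon B|\le|H|+(2\epsilon+\epsilon^2)|B|$. So, by (B3),

$$P(z)\subseteq H(z)+\epsilon B(z)\quad\Longrightarrow\quad\varepsilon_P(z)\le K(2\epsilon+\epsilon^2).\tag{18}$$

By (B1) and (B2), linear interpolation on $[a,b]$ satisfies, for $0\le\mu\le1$,

$$\xi((1-\mu)a+\mu b)\in(1-\mu)\xi(a)+\mu\xi(b)+\tfrac K2\mu(1-\mu)(b-a)^2B(\Phi_az).\tag{19}$$

The choice of the grid and (B1) give

$$K(s_{i+1}-s_i)^2B(\Phi_{s_i}z)\subseteq\eta B,\qquad\xi(s)\in\eta B\quad(s\ge s_n).\tag{20}$$

Each of the three polygons has at most $12n$ vertices. For large $m$, take the largest $\ell$ with $12n\le m$. Then $\eta=O(1/m^2)$ and $(n+1)\eta=O(1/m)$.

For $s$ in a bounded interval, $\xi(s)$ is $r$ times an analytic function of $(s,x/r,\mathbf e)$ on a compact set, and the heading at $\Phi_sz$ is analytic in the same variables. Hence $P_{\rm chord}$ and $P_{\rm slide}$ are tame, and $P_{\rm anchor}$ is tame as a function of $(z,f)$.

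*The prediction $P_{\rm chord}$.* By (19) and (20), it contains the future path. It lies in $H+\eta B$, so its excess is $O(1/m^2)$ by (18).

*The prediction $P_{\rm slide}$.* Let $0\le s\le2^{-\ell}$. For $i<n$, put $\mu=s/(s_{i+1}-s_i)\in[0,1]$. By (19) and (20),

$$\xi(s_i+s)+i\eta B(\Phi_sz)\ \subseteq\ (1-\mu)\big(\xi(s_i)+i\eta B\big)+\mu\big(\xi(s_{i+1})+(i+1)\eta B\big).$$

The two remaining sets, $\xi(s_n+s)+n\eta B(\Phi_sz)$ and $(n+1)\eta B(\Phi_sz)$, both lie in $(n+1)\eta B$. Therefore $P_{\rm slide}(\Phi_sz)\subseteq P_{\rm slide}(z)$, and iteration extends this to all $s\ge0$.

The polygon contains $x=\xi(s_0)$, so it contains $H$. It lies in $H+(n+1)\eta B$, so its excess is $O(1/m)$.

*The prediction $P_{\rm anchor}$.* We first show that $I'\subseteq I$ implies $S(I')\subseteq S(I)$. It suffices to treat intervals with a common endpoint, since the general case takes two such steps. If their length ratio is $\mu$, the inclusion follows from (19), (B1), and $\mu^2+\frac12\mu(1-\mu)\le1$.

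In absolute clock time, the cells are $\lfloor\tau\rfloor+[s_i,s_{i+1}]$, truncated at the present. Advance the clock by at most one. If $\lfloor\tau\rfloor$ increases, each remaining unit interval keeps its subdivision or has it refined by a factor of two. So every new cell is either part of an old cell or the unit interval that starts at the old horizon.

In the first case, its set $S$ lies in an old one. In the second case, its set $S$ lies in the old $W$, by (B1). The new $W$ also lies in the old $W$. This proves positive inclusion. The polygon contains $x$, and hence $H$.

A cell that comes from $[j,j+1]$ starts at a look-ahead time of at least $\max(0,j-1)$. So (B1) gives $S(I_i)\subseteq H+4\eta B$. Also, $s_n-f\ge L\ell$ gives $W\subseteq2\eta B$. By (18), the excess is $O(1/m^2)$. ∎

### F. Proof of Proposition 3

Let $\Phi_s$ be the closed-loop flow. Define $B(z)$ with $Y=Cr\|\chi\|_*$, where $C$ is chosen so that $|\phi|\le C\|\chi\|_*$.

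For small $\delta$, both $r$ and $\|\chi\|_*$ decrease at uniform exponential rates. This gives (B1). Property (B2) follows as in Appendix I-D.

For (B3), note that $x\times\mathbf e=r\sin(\phi-\theta)$. At $r=1$ and $\chi=0$, a tangent vector annihilated by $\mathrm d(x\times\mathbf e)$ and $\mathrm d\omega$ lies in the kernel of $\mathbf J$, so it is zero. The argument following (17) then gives (B3) for small $\delta$.

The constructions of Appendix I-E therefore apply. In particular, $P_{\rm slide}$ gives the upper bound $O(1/m)$.

*Real eigenvalues.* Let $-\mu$ be the fastest eigenvalue of $\mathbf J$. In the triangular normal form of the $\chi$-dynamics, an eigenline of $-\mu$ is invariant and carries linear dynamics. So some trajectory satisfies $\chi(t)=e^{-\mu t}(\chi_0+o(1))$ for an eigenvector $\chi_0=(\phi_0,\theta_0)$.

The first row of the eigenvalue equation is $V(0)(\phi_0-\theta_0)=-\mu\phi_0$, which forces $\phi_0\ne0$. Hence (5) holds with $\nu=V(0)$ and exponent $1+\mu/V(0)$. The trajectory is tame for large $t$ by (P1), applied to $(r,\chi)$. The proof of Proposition 1, part 1, now gives a lower bound of order $1/m$.

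*Nonreal eigenvalues.* Take $\zeta(\chi)$ from (P2), with $\operatorname{Im}\lambda>0$. Rescale time so that $\operatorname{Im}\lambda=2\pi$, which changes only the constants $K$ and $L$. For small $\delta$, the function

$$f=\frac{\arg\zeta(\chi)}{2\pi}\in[0,1)$$

is tame on the domain and advances at unit rate modulo one. The latter is the only property of $f$ used in the analysis of $P_{\rm anchor}$. With this $f$, the prediction (9) is tame and positively inclusive, and its excess is $O(1/m^2)$. ∎

### G. Proof of Proposition 4

By reflection, assume that $y(0)>0$ and $y_{\rm h}(0)>0$.

*Both points stay above the axis.* While $y,y_{\rm h}>0$, the set $P_{\rm dh}$ meets the horizontal axis exactly in the segment $[x_{\rm t},0]$. Suppose that $x$ or $x_{\rm h}$ first reaches the axis at a time $t_1<T$. That point lies in all the earlier segments, so its norm is at most $\kappa_{\rm t}r(t_1)$. But both $x$ and $x_{\rm h}$ have norm at least $(1-\kappa_{\rm h})r>\kappa_{\rm t}r$, a contradiction.

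Hence $y,y_{\rm h}>0$ throughout. The segments $[x_{\rm t},0]$ are nested, so $r$ is nonincreasing.

*Their elevation decays slowly.* For a point above the axis, define its elevation from a viewpoint on the axis as the angle between $-\mathbf e^*$ and the line of sight. Let $\alpha(t)\in(0,\pi)$ be the smaller of the elevations of $x$ and $x_{\rm h}$ from $x_{\rm t}$. Then $P_{\rm dh}(z(t))$ lies in the convex wedge with apex $x_{\rm t}(t)$ and elevations in $[\alpha(t),\pi]$.

Take $t'>t$ close to $t$, and write $r=r(t)$ and $r'=r(t')$. Let $q$ be $x(t')$ or $x_{\rm h}(t')$, and let $\beta(s)$ be its elevation from $-s\mathbf e^*$. The assumed inclusion gives $\beta(\kappa_{\rm t}r)\ge\alpha(t)$. For $\kappa_{\rm t}r'\le s\le\kappa_{\rm t}r$,

$$\frac{d}{ds}\log\tan\frac{\beta(s)}2=\frac1{\|q+s\mathbf e^*\|}\le\frac1{(1-\kappa_{\rm h})r'-\kappa_{\rm t}r}.$$

Integrating and taking the minimum over the two choices of $q$ gives

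$$\log\tan\frac{\alpha(t')}2\ \ge\ \log\tan\frac{\alpha(t)}2-\frac{\kappa_{\rm t}(r-r')}{(1-\kappa_{\rm h})r'-\kappa_{\rm t}r}.$$

Sum this over a partition of $[0,t]$ and let the mesh tend to zero. Since $\kappa_{\rm t}/(1-\kappa_{\rm h}-\kappa_{\rm t})=p-1$, we obtain

$$\tan\frac{\alpha(t)}2\ \ge\ \Big(\frac{r(t)}{r(0)}\Big)^{p-1}\tan\frac{\alpha(0)}2.\tag{21}$$

*Turning.* Put $\Lambda(t)=\int_t^Tv$ and $\Theta(t)=\int_t^T|\omega|$. Since $v\ge0$, $\mathbf e\to\mathbf e^*$ and $x\to0$, the length $\Lambda$ is finite and $x=-\Lambda(\mathbf e^*+o(1))$. In particular, $r\sim\Lambda$, and the elevation of $x$ from $x_{\rm t}$ tends to zero. For $t$ close to $T$, it follows that

$$y\ \ge\ \|x-x_{\rm t}\|\sin\alpha\ \ge\ (1-\kappa_{\rm t})\,r\tan\frac\alpha2.$$

By (21), $y\ge c_0\Lambda^p$ for some $c_0>0$. On the other hand, $|\sin\theta|\le\Theta(t)$ on $[t,T)$, so $y\le\Lambda\Theta$. Hence $\Theta\ge c_0\Lambda^{p-1}$.

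A curvature bound $|\omega|\le Cv$ would give $\Theta\le C\Lambda$. Since $\Lambda$ is positive and tends to zero, this is impossible for $p<2$. ∎
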